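# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE KERNEL ESTIMATE OF A WEIGHTED DENSITY FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

## Summary

A short, self-contained proof is given of Ahmad's central limit theorem for the kernel estimate of $M=\int\gamma f^2$. It works under his conditions on the kernel, the bandwidth and the smoothness of $f$. The weight $\gamma$ may be any measurable function with $\sigma^2=\operatorname{Var}\{\gamma(X)f(X)\}<\infty$ and $\mathrm E|\gamma(X)|<\infty$. The argument consists of one second moment computation and the fact that $f^{1/2}$ is Lipschitz.

The printed theorem needs two corrections. The limiting variance is $4\sigma^2$ rather than $2\sigma^2$. Also, the condition $\mathrm E|\gamma(X)|<\infty$, which the original proof uses but the statement omits, cannot be dropped.

*AMS subject classification:* Primary 62G05; Secondary 60F05.

*Key words and phrases:* Density functionals, kernel estimates, asymptotic normality, Glaeser's inequality, location and scale.

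## 1. Introduction and the estimate

Let $X,X_1,X_2,\dots$ be independent real random variables with density $f$, and let $\gamma$ be a measurable real function. We are concerned with the functional

$$M=\int\gamma(x)f^2(x)\,dx=\mathrm E\,w(X),\qquad w=\gamma f. \tag{1}$$

If $f(x)=\tau^{-1}g((x-\mu)/\tau)$ with $g$ known, the values $I$ and $J$ of $M$ for $\gamma(x)=1$ and $\gamma(x)=x$ determine both parameters, since $\tau=I^{-1}\int g^2$ and $\mu=I^{-1}(J-\int xg^2)$. With this application in view, and following Higgins and Tichenor [8], Ahmad [1] studied the estimate

$$\hat M_1=n^{-2}\sum_{i=1}^n\sum_{j=1}^n\gamma(X_i)k_a(X_i-X_j),\qquad k_a(t)=a^{-1}k(t/a), \tag{2}$$

where $k$ is a kernel and $a=a_n>0$ a bandwidth. His main result, Theorem 2.3 of [1], is the asymptotic normality of $n^{1/2}(\hat M_1-M)$ when $\sigma^2=\operatorname{Var}w(X)$ is positive and finite. This is the theorem proved here. We do not discuss his consistency results or his orthogonal series estimate.

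The printed statement is not correct, for two reasons. First, it gives the variance as $2\sigma^2$. This comes from adding the variances of two linear terms which are asymptotically equal, and the correct value is $4\sigma^2$. Second, it omits the condition $\mathrm E|\gamma(X)|<\infty$, which is invoked after display (37) of [1] and without which the theorem is false. We restore this condition and add no other.

The case $\gamma=1$ has been much studied; see Hall and Marron [7], Bickel and Ritov [2], and Cattaneo and Jansson [3]. The factor 4 is well known there. The simplest proof we know is that of Giné and Nickl [5, Theorem 1], for $\gamma=1$, a symmetric kernel, and the terms $i=j$ deleted. It rests on Hoeffding's decomposition. For other weights the usual tools are the projection lemmas of Powell, Stock and Stoker [11, Lemma 3.1] and Newey and McFadden [10, Lemma 8.4]. All these arguments need the summands of (2) to be square integrable, which Ahmad's conditions do not guarantee.

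We subtract the limiting linear statistic at the outset and bound what remains. The ingredients are classical. The count leading to (7) below is a one-sided form of Hoeffding's [9] variance computation, and the requirement of a second moment $o(n)$ is that of [11]. The truncation is the one used in the weak law of large numbers. The Lipschitz property of $f^{1/2}$ is Glaeser's inequality ([6]; see also [4]). What we add is the use of that inequality to move $f^{1/2}$ from one argument of the kernel to the other, which gives both of the required estimates at once. Each of these steps is proved below.

Section 2 contains the whole proof. Section 3 shows that the moment condition is needed, and Section 4 compares the proof with earlier ones.

## 2. Large-sample theory of $\hat M_1$

We write $\mathrm E\varphi$ for $\mathrm E\varphi(X)$ and $\|\cdot\|$ for the norm of $L^2(\mathbb R,dx)$. The letter $C$ denotes constants depending only on $m$, $k$, $f$ and an upper bound for $\mathrm Ew^2$.

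THEOREM 2.1. *Let $m\ge2$ be an integer, and suppose that*

(i) *$k$ is bounded and measurable, $\int|u|^m|k(u)|\,du<\infty$, $\int k=1$, and $\int u^rk(u)\,du=0$ for $1\le r<m$;*

(ii) *$f$ is $m$ times differentiable and $f^{(m)}$ is bounded;*

(iii) *$na^2\to\infty$ and $na^{2m}\to0$;*

(iv) *$\mathrm Ew^2=\int\gamma^2f^3<\infty$;*

(v) *$\mathrm E|\gamma|<\infty$.*

*Then*

$$R_n:=n^{1/2}(\hat M_1-M)-2n^{-1/2}\sum_{i=1}^n[w(X_i)-M]\to0\quad\text{in probability}. \tag{3}$$

*Consequently $n^{1/2}(\hat M_1-M)$ converges in distribution to $N(0,4\sigma^2)$.*

PROOF. The last assertion follows from (3) by the ordinary central limit theorem. We prove (3) in three steps, taking $n$ so large that $a\le1$.

*Step 1. The square root of $f$.* Put $s=f^{1/2}$ and choose $L>0$ with $|f''|\le2L^2$. (This is possible for $m>2$ too. The polynomials $p_x(t)=\sum_{r<m}f^{(r)}(x)t^r/r!$ satisfy $\int_0^1|p_x|\le1+\sup|f^{(m)}|$, so their coefficients are bounded uniformly in $x$, by equivalence of norms in finite dimension.) For all $x$ and $t$,

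$$0\le f(x+t)\le f(x)+f'(x)t+L^2t^2 .$$

The discriminant of this quadratic gives $|f'(x)|\le2Ls(x)$, and so $f(x+t)\le(s(x)+L|t|)^2$. Hence $|s(y)-s(x)|\le L|y-x|$. It follows that

$$s(y)k_a(x-y)=s(x)k_a(x-y)+r_x(y),\qquad \|r_x\|^2\le L^2\!\int t^2k_a^2(t)\,dt\le Ca. \tag{4}$$

*Step 2. The remainder.* Let $f_a(x)=\mathrm Ek_a(x-X)=\int k(u)f(x-au)\,du$ and

$$H(x,y)=\gamma(x)[k_a(x-y)-f_a(x)]-[w(y)-M].$$

Summing $H(X_i,X_j)$ over all $i$ and $j$ gives the identity

$$\begin{aligned}R_n&=n^{-1/2}\sum_i\gamma(X_i)(f_a-f)(X_i)+n^{-3/2}\sum_iH(X_i,X_i)+n^{-3/2}\sum_{i\ne j}H(X_i,X_j)\\&=:A_n+B_n+D_n.\end{aligned} \tag{5}$$

Taylor's formula and (i) give $|f_a-f|\le Ca^m$. Also $|k_a|$ and $|f_a|$ are at most $C/a$. Thus

$$\mathrm E|A_n|\le Cn^{1/2}a^m\,\mathrm E|\gamma|,\qquad \mathrm E|B_n|\le Cn^{-1/2}(a^{-1}\mathrm E|\gamma|+1), \tag{6}$$

and both bounds tend to zero by (iii) and (v).

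*Step 3. The term $D_n$.* Let $\gamma_n=\max\{-n,\min(\gamma,n)\}$. Since $\gamma_n^2/n\le|\gamma|$, dominated convergence gives $n\mathrm P(|\gamma(X)|>n)\le\mathrm E\gamma_n^2/n\to0$. Put

$$b(x,y)=\gamma_n(x)k_a(x-y)-w(y),\qquad \bar b(y)=\mathrm Eb(X,y),\qquad h(x,y)=b(x,y)-\mathrm Eb(x,X).$$

We have $h(x,y)=H(x,y)$ when $|\gamma(x)|\le n$. So, with probability tending to one, $D_n$ equals $D_n'=n^{-3/2}\sum_{i\ne j}h_{ij}$, where $h_{ij}=h(X_i,X_j)$.

Expand the square of $D_n'$. As $h$ has mean zero in its second argument, $\mathrm Eh_{ij}h_{pq}=0$ unless $j\in\{p,q\}$ and $q\in\{i,j\}$. Two kinds of terms remain. Fewer than $2n^2$ have $\{p,q\}=\{i,j\}$, and each of these is at most $\mathrm Eh_{12}^2\le\mathrm Eb^2(X_1,X_2)$. Fewer than $n^3$ have $q=j$ and $p\ne i$, and each of these equals $\operatorname{Var}\bar b(X)\le\|s\bar b\|^2$. Therefore

$$\mathrm E(D_n')^2\le2n^{-1}\mathrm Eb^2(X_1,X_2)+\|s\bar b\|^2. \tag{7}$$

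Let $v=sw$, so that $\|v\|^2=\mathrm Ew^2<\infty$. By (4),

$$s(y)b(x,y)=\gamma_n(x)s(x)k_a(x-y)-v(y)+\gamma_n(x)r_x(y). \tag{8}$$

Both terms of (7) are estimated from (8). For the first, square (8) and integrate with respect to $dy\,f(x)dx$. Since $\|k_a\|^2\le C/a$ and $a^{-1}\gamma_n^2f\le\gamma_n^2+a^{-2}w^2$,

$$\mathrm Eb^2(X_1,X_2)\le C\{a^{-1}\mathrm E(\gamma_n^2f)+1+a\,\mathrm E\gamma_n^2\}\le C\{\mathrm E\gamma_n^2+a^{-2}\}. \tag{9}$$

This is $o(n)$. For the second, integrate (8) with respect to $f(x)dx$ and substitute $x=y+au$ in the first term. With $v_n=s\gamma_nf$, Minkowski's inequality and $\int k=1$ give

$$\|s\bar b\|\le\int|k(u)|\,\|v_n(\cdot+au)-v\|\,du+Ca^{1/2}\,\mathrm E|\gamma_n|. \tag{10}$$

Since $|v_n|\le|v|$, the norm under the integral is at most $2\|v\|$. It tends to zero for each $u$, because $v_n\to v$ in $L^2$ and translation is continuous in $L^2$. By dominated convergence and (v), the right side of (10) tends to zero. Hence $\mathrm E(D_n')^2\to0$, and (3) follows. QED

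*Remark 2.1.* In [1] the kernel is also required to be nonnegative, with $|u|k(u)\to0$ at infinity. Neither condition was used. A nonnegative kernel can satisfy (i) only with $m=2$, and then the parenthesis in Step 1 is not needed.

*Remark 2.2.* Section 4 of [1] asserts normality also in the Cauchy location problem, where (v) fails. The same proof covers this case: *under* (i) *and* (iii), *relation* (3) *holds when $f$ is any Cauchy density and $\gamma(x)=x$.*

PROOF. Here $w$ is bounded, and $f^{(m)}$ is bounded and integrable. Taylor's formula with integral remainder gives $\int|f_a-f|\le Ca^m$, so $\mathrm E|A_n|\le n^{1/2}\int|w||f_a-f|\to0$. For any weight, the definition of $H$ gives

$$B_n=\frac{k(0)}{n^{1/2}a}\cdot\frac1n\sum_i\gamma(X_i)-\frac{A_n}{n}-n^{-3/2}\sum_i[2w(X_i)-M]. \tag{11}$$

The mean of a Cauchy sample has the law of $X$, so $B_n\to0$ in probability.

In Step 3, truncate at $\pm n\log n$ instead of $\pm n$. Then $n\mathrm P(|X|>n\log n)\to0$, and

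$$\mathrm E(\gamma_n^2f)\le C,\qquad \mathrm E\gamma_n^2\le Cn\log n,\qquad \mathrm E|\gamma_n|\le C\log n.$$

By (iii), $a^{-1}=o(n^{1/2})$ and $a=o(n^{-1/(2m)})$. Hence the middle expression in (9) is $o(n)$, and the right side of (10) tends to zero. QED

## 3. Necessity of the moment condition

Let $f$ be the standard Cauchy density, $k$ the standard normal density, and $\gamma(x)=x^2$. Then $w$ is bounded and not constant, so every printed hypothesis of Theorem 2.3 of [1] holds when $a$ satisfies (iii) with $m=2$. However,

$$\hat M_1\ge k(0)\,a^{-1}\Big(n^{-1}\max_{i\le n}|X_i|\Big)^2\to\infty\quad\text{in probability},$$

because $\mathrm P(\max_{i\le n}|X_i|\le\varepsilon n)\to e^{-2/(\pi\varepsilon)}$ for every $\varepsilon>0$. Thus (v) cannot be dropped.

More is true for nonnegative weights and nonnegative kernels with $k(0)>0$. Given the other hypotheses, (v) is then necessary for the limit law to hold for every bandwidth allowed by (iii).

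THEOREM 3.1. *Assume* (i), (ii) *and* (iv) *with $m=2$. Suppose that $k\ge0$, $k(0)>0$, $\gamma\ge0$ and $\mathrm E\gamma=\infty$. Then, for some bandwidths satisfying* (iii), *$n^{1/2}(\hat M_1-M)\to\infty$ in probability.*

PROOF. Let $\gamma_n=\min(\gamma,n)$ and $e_n=\mathrm E\gamma_n$. Then $e_n\to\infty$, $e_n\le n$ and $\mathrm E\gamma_n^2\le ne_n$. For large $n$ put $\lambda_n=\log e_n$ and $a=n^{-1/2}\lambda_n$, which satisfies (iii).

Mark with an asterisk the quantities formed with the weight $\gamma_n$ in place of $\gamma$. By positivity $\hat M_1\ge\hat M_1^*$, and by the Cauchy–Schwarz inequality

$$0\le n^{1/2}(M-M^*)\le\{\mathrm Ew^2\cdot n\mathrm P(\gamma(X)>n)\}^{1/2}\le Ce_n^{1/2}.$$

Since $\mathrm E(w^*)^2\le\mathrm Ew^2$, the linear term in $R_n^*$ is $O_P(1)$. For the same reason (6), (7), (9) and (10) hold for the weight $\gamma_n$ with constants independent of $n$, and the integral in (10) is bounded. No further truncation occurs. Using $e_n\le n$, we obtain

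$$\mathrm E|A_n^*|\le Cn^{1/2}a^2e_n\le C\lambda_n^2e_n^{1/2},\qquad \mathrm E(D_n^*)^2\le C(1+e_n+ae_n^2)\le C\lambda_ne_n^{3/2}.$$

So $n^{1/2}(M-M^*)$, the linear term, $A_n^*$ and $D_n^*$ are all $o_P(e_n/\lambda_n)$.

Finally, $(ne_n)^{-1}\sum_i\gamma_n(X_i)$ has mean one and variance at most $1/e_n$. By (11), $B_n^*=\{k(0)+o_P(1)\}e_n/\lambda_n$. Identity (5) now gives

$$n^{1/2}(\hat M_1-M)\ge\{k(0)+o_P(1)\}\,e_n/\log e_n ,$$

and the right side tends to infinity in probability. QED

## 4. Concluding remarks

1. The argument in [1] centres at $\mathrm E\hat M_1$ and treats a quadratic term and two triangular arrays separately. It finds the variance of each array by Hölder's inequality and Fatou's lemma, and appeals to third moments that the hypotheses do not supply. The joint law of the two arrays would also be needed. Here the only central limit theorem used is the one for the fixed sequence $w(X_i)$, and the single inequality (7) controls both the quadratic term and the error in the linear approximation.

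2. Compared with [5], the proof needs no symmetric kernel, no decomposition into linear and degenerate parts, and no Fourier transform. Centring in one argument leaves only one conditional mean, $\bar b$, to be examined. On the other hand, [5] allows much less smooth densities and gives rates when $\gamma=1$, and Theorem 2.1 does not contain those results.

3. The projection lemmas of [10] and [11] cannot be applied to (2) directly under (i)–(v). Take $f$ and $k$ standard normal and $\gamma(x)=e^{x^2/2}/(1+x^2)$. Then $w$ is bounded and Lebesgue integrable, so (iv) and (v) hold. But $\mathrm Ek_a^2(x-X)$ is a positive multiple of $e^{-x^2/(2+a^2)}$, and therefore $\mathrm E\{\gamma^2(X_1)k_a^2(X_1-X_2)\}=\infty$ for every $a>0$. The truncation and (4) handle such weights without a separate case.

4. Expansion (3) also gives joint limit laws. In the location and scale model, assume (i)–(iii), and suppose either that (iv) and (v) hold for both $\gamma(x)=1$ and $\gamma(x)=x$, or that $f$ is Cauchy. Let $\hat\mu$ and $\hat\tau$ be obtained by estimating $I$ and $J$ by (2). By (3) and the delta method, $n^{1/2}(\hat\mu-\mu,\hat\tau-\tau)$ is asymptotically normal with mean zero and the covariance matrix of $2I^{-1}f(X)(X-\mu,-\tau)$.
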